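# Near-Value Iteration on a Stochastic Mesh: The Critical Number of Paths in Two Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-value iteration (NVI) approximates a partially observed optimal stopping problem and is computed on a stochastic mesh of $N$ sample paths. We ask how fast $N$ must grow with the number $T$ of exercise dates. We treat the Gaussian random walk in dimension $d\ge2$ and the stochastic volatility model on which NVI was tested ($d=2$, fixed maturity). The initial state is known, rewards lie in $[0,1]$, and $N=T^{a+o(1)}$. If $a>(d+1)/2$, the error of the mesh relative to exact NVI tends to zero for all rewards. If $0<a<(d+1)/2$ and the reward is bounded away from zero on a suitable half-space, the output tends to infinity at the exact rate $T^{\min\{a/d,\,(d+1)/2-a\}+o(1)}$. Both statements also hold for the Broadie–Glasserman estimator. Discarding the reward at sparsely populated states restores convergence for every $a>d/2$.

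## I. Introduction

Optimal stopping under partial observation leads to a dynamic program over conditional distributions, which can rarely be solved. Zhou [11] introduced NVI, a recursion that carries only two functions from one date to the next. She evaluated it on the stochastic mesh of Broadie and Glasserman [6], with average-density weights. The convergence theorem in [11] lets $N$ grow while $T$ stays fixed. In the experiments there, however, the gap between NVI and its upper bound widens with $T$ and narrows with $N$. At the largest $T$, most of that gap is produced by the mesh (Section V). This raises the question of how many paths the algorithm needs as the dates become dense, and what it returns when it has too few.

For fixed $T$, mesh estimators are analyzed in [6, 2, 1], and a large positive bias is reported in [2]. Kusuoka and Morimoto [10] prove convergence along suitably chosen refining partitions. The closest result is that of Belomestny, Kaledin and Schoenmakers [3, Proposition 3 and Corollary 4]. For a mesh restricted to a ball, they bound the sampling error by a multiple of $T(1+F)/\sqrt N$. For a diffusion sampled at $T$ dates, $F^2$ is of order $T^{d/2}$ up to logarithms, so their bound asks for $N\gg T^{d/2+2}$. We know of no better published condition for this estimator, and of no necessary one. Weights normalized to have unit row sums, as in [4], define a different estimator.

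In this paper we show that, in the two models of the abstract, the critical number of paths is $T^{(d+1)/2}$. Below it, the estimate of a value in $[0,1]$ can diverge, and we find the exponent of divergence. That exponent increases with $N$ up to $N=T^{d/2}$, so in this range more paths give a worse answer. The proofs rest on the fact that the mesh recursion conserves mass except where the exercise constraint injects it. We bound the injected mass from above and below by matching powers of $T$.

## II. Near-Value Iteration on a Stochastic Mesh

Let $Z_k=(X_k,Y_k)\in\mathbb R^d$ be the Markov chain of hidden states and observations, with $Z_0$ deterministic. Its transition density $p(z,z')$ is positive, and $Qf(z)=\int p(z,z')f(z')\,dz'$. The rewards $g_0,\dots,g_T$ are measurable, take values in $[0,1]$, and may depend on $T$.

The mesh consists of $N$ independent copies $Z^1,\dots,Z^N$ of the chain and the matrices
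$$P_k^{ij}=\frac{p(Z_k^i,Z_{k+1}^j)}{\sum_{n=1}^Np(Z_k^n,Z_{k+1}^j)}.$$
We identify a function at date $k$ with the column vector of its values at the nodes $Z_k^i$. Consider the recursions
$$u_k=\max\{G_k,Qu_{k+1}\},\qquad v_k=\max\{\widehat G_k,P_kv_{k+1}\},$$
with $u_T=v_T=G_T=\widehat G_T=g_T$ and one of two choices for $k<T$.

- **NVI:** $G_k=Qg_{k+1}$ and $\widehat G_k=P_kg_{k+1}$. Then $u_k$ and $v_k$ are the functions $\widetilde\alpha_k^2$ and $\widehat\alpha_k^2$ of [11].
- **Broadie–Glasserman (BG):** $G_k=\widehat G_k=g_k$. For a known initial state, this is the QMDP approximation [8].

All entries of $v_0$ coincide, so we regard $v_0$ and $u_0=u_0(Z_0)$ as numbers. The exact value of the recursion and the output of the algorithm are
$$\widetilde V_0=\max\{g_0(Z_0),u_0\},\qquad \widehat V_0=\max\{g_0(Z_0),v_0\}.$$
We study $\widehat V_0-\widetilde V_0$. The distance from $\widetilde V_0$ to the partially observed value is a separate matter.

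**Model G.** Here $Z$ is a random walk with $N(0,I_d)$ steps, $Z_0=0$ and $d\ge2$. The weights are invariant under affine changes of variables at each date, so this covers the log-prices of a nondegenerate multi-asset Black–Scholes model.

**Model SV.** This is the example of [11], with fixed maturity $\bar t$ and $\Delta=\bar t/T$:
$$X_{k+1}=\theta+e^{-\lambda\Delta}(X_k-\theta)+\gamma_\Delta\widetilde W_{k+1},\qquad \gamma_\Delta^2=\gamma^2\,\frac{1-e^{-2\lambda\Delta}}{2\lambda},$$
$$Y_{k+1}=Y_k+\big(r-e^{2X_{k+1}}/2\big)\Delta+e^{X_{k+1}}\sqrt\Delta\,W_{k+1}.$$
The noises are independent standard Gaussians, $\lambda,\gamma>0$, $r\ge0$, and $(X_0,Y_0)=(x_0,y_0)$. We measure the state in units of one step:
$$Z_k=\Big(\frac{X_k-x_0}{\gamma_\Delta},\ \frac{Y_k-y_0}{e^{x_0}\sqrt\Delta}\Big).$$

Throughout, $T\to\infty$ and $N=T^{a+o(1)}$ with $a>0$. A quantity is *negligible* if it is $O(T^{-C})$ for every $C$, uniformly in its arguments. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Set
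$$h=(\log T)^{2/3},\qquad H=\exp\{(\log T)^{3/4}\}.$$
Then $H=T^{o(1)}$ and $e^{Ch}=H^{o(1)}$, while $e^{-ch^2}$ is negligible, for all fixed $c,C>0$. Let $q_k$ be the density of $Z_k$. The expected number of nodes per unit volume is $\Lambda_k=Nq_k$.

## III. Characterization of the Mesh Weights

Let $\mathcal F_k$ be generated by all paths up to date $k$. Write $P_{k,l}=P_k\cdots P_{l-1}$, with $P_{k,k}=I$, and let $\rho_{k,l}=P_{k,l}\mathbf 1$ be the vector of row sums. All proofs are in the Appendix.

The first lemma collects elementary facts. Parts (a) and (b), and the positive bias, go back to [6].

**Lemma 1.**

*(a) Each column of $P_k$ sums to one.*

*(b) $E[(P_{k,l}f)^i\mid\mathcal F_k]=Q^{l-k}f(Z_k^i)$ for bounded $f$, which may depend on $\mathcal F_k$.*

*(c) If nonnegative vectors satisfy $w_k\ge P_kw_{k+1}$ for $k<T$, then $v_k\le w_k+\sum_{l\ge k}P_{k,l}(\widehat G_l-w_l)^+$.*

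*(d) $Ev_0\ge u_0$. Also, $v_k$ for NVI is at most $v_k$ for BG.*

Call $D_k=(\widehat G_k-P_kv_{k+1})^+$ the *injection* at date $k$, and put $\bar g_T=N^{-1}\sum_ig_T(Z_T^i)$. By (a),
$$v_0=\bar g_T+\frac1N\sum_{k<T}\sum_iD_k^i,\qquad \sum_iv_k^i\le Nv_0\le N(T+1).\tag{1}$$
Rows of $P_k$ need not sum to one. A node with a small row sum loses mass to its neighbors and is then refilled, even when the reward is constant. The next lemma limits how often row sums are small.

**Lemma 2.** *For $t\ge0$ and $l\ge k$,*
$$E\big[e^{-t\rho_{k,l}^i}\mid\mathcal F_k\big]\le\frac1{1+t}.$$
*Consequently, for $M>0$ and $l>k$, both $(1-M\rho_{k,l}^i)^+$ and $(\widehat G_k^i-M\rho_{k,l}^i)^+$ have conditional mean at most $1/M$ given $\mathcal F_k$. Moreover, $E[v_k^i\mid\mathcal F_k]\le2\sqrt T$.*

The comparison with an exponential variable was suggested by the invariant laws of the energy redistribution model in [9].

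Where the weights are small, a stronger estimate holds. Suppose $f_0,\dots,f_T$ take values in $[0,1]$ and $A_k:=f_k-Qf_{k+1}\ge0$. Put $A_T=f_T$ and $\widehat f_k=\sum_{l\ge k}P_{k,l}A_l$. Then $\widehat f_k\ge P_k\widehat f_{k+1}$, and $\widehat f_k$ is conditionally unbiased for $f_k$. Martingale decompositions for products of such backward kernels appear in [7].

**Lemma 3.** *Fix a node $(k,i)$ with $k<T$, and $\mathcal F_k$-measurable numbers $0<\eta\le\delta\le1/20$. Let*
$$\omega=\mathbb P(P_k^{ii}>\eta\mid\mathcal F_k)+e^{-\delta^2/\eta}.$$
*Then*
$$E[(f_k(Z_k^i)-\widehat f_k^{\,i}-14\delta)^+\mid\mathcal F_k]\le\omega,\qquad E[(\widehat G_k^i-G_k(Z_k^i)-2\delta)^+\mid\mathcal F_k]\le\omega.$$

The two models enter only through the following properties. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and $\mathbf e$ the last coordinate vector.

**Lemma 4.** *In Models G and SV, for large $T$:*

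*(P1) W.o.p., $|Z_l-Z_k|\le H\sqrt{l-k}$ for all $k<l$, and $\sup_zp(z,Z_k)\le H$ for all $k\ge1$.*

*(P2) W.o.p., $P_k^{ij}\le e^{-H}$ whenever $|Z_k^i-Z_{k+1}^j|\ge H$.*

*(P3) $p(z,z')=(1+o(1))\varphi(z'-z)$, uniformly over $|z'-z|\le\log T$ and $z$ within $\sqrt T/H$ of the line $\mathbb R\mathbf e$.*

*(P4) If $k,l\ge1$, $|l-k|\le k/H^4$ and $|z'-z|\le\sqrt k/H$, then each of $q_k(z)$ and $q_l(z')$ is at most twice the other plus a negligible amount.*

*(P5) The function $R\mapsto q_k(-R\mathbf e)$ is continuous and vanishes at infinity. For each $C$, it is at least $c(C)k^{-d/2}$ on $[0,C\sqrt k]$, with $c(C)>0$.*

## IV. The Critical Number of Paths

Define
$$\beta(a)=\min\Big\{\frac ad,\ \frac{d+1}2-a\Big\}.$$

**Theorem 1.** *Consider NVI or BG in Model G or SV, with $N=T^{a+o(1)}$ and $a>0$.*

*(a) Uniformly over rewards in $[0,1]$,*
$$E|\widehat V_0-\widetilde V_0|\le T^{\max\{\beta(a),-1/2\}+o(1)}.$$

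*(b) Suppose there are constants $c_0>0$ and $c_1\ge0$ such that $g_k(z)\ge c_0$ for all $k$ whenever $z\cdot\mathbf e\le-c_1\sqrt T$. If $a\le d/2$, suppose also that $c_1=0$. Then, for every $\varepsilon>0$,*
$$\mathbb P\big(\widehat V_0\ge\bar g_T+T^{\beta(a)-\varepsilon}\big)\to1.$$

The two parts combine immediately.

**Corollary 1.** *In the setting of Theorem 1:*

- *If $a>(d+1)/2$, the error tends to zero in $L^1$.*
- *If $a<(d+1)/2$ and the hypothesis of (b) holds, then $\log\widehat V_0/\log T\to\beta(a)>0$ in probability.*
- *For $g\equiv1$ and $a\le d/2+1$, we have $\log(\widehat V_0-1)/\log T\to\beta(a)$ in probability. The exponent in (a) is therefore exact on this range.*

The exponents have a simple interpretation. With $N\gg T^{d/2}$ paths, a typical node has many neighbors within one step. The edge of the cloud, however, always holds about $T^{d/2}$ paths that have only a few. A node there with mass $M$ is emptied with probability about $1/M$ per step, so refilling raises its mass to about $\sqrt T$. These paths contribute $T^{d/2}\sqrt T/N$ to the output. When $N\ll T^{d/2}$, the whole cloud thins out after about $N^{2/d}$ steps, and the same mechanism gives mass $N^{1/d}$ per path.

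This suggests removing the reward at the edge, which requires knowing the marginal densities.

**Algorithm 1. Screened mesh**

- For $k\ge1$, set $g_k(z)$ to zero wherever $\Lambda_k(z)<3H^3$.
- Run NVI or BG on the mesh with these rewards, and call the output $\widehat V_0^{\,s}$.

**Theorem 2.** *In Model G or SV, if $a>d/2$, then uniformly over rewards in $[0,1]$,*
$$E|\widehat V_0^{\,s}-\widetilde V_0|\le T^{o(1)}\big(T^{d/4}N^{-1/2}+N^{-1/3}\big)\to0,$$
*where $\widetilde V_0$ is the exact value for the original rewards.*

A mesh costs $O(N^2T)$ operations. A vanishing error therefore costs $T^{d+2+\varepsilon}$ without screening and $T^{d+1+\varepsilon}$ with it, for any $\varepsilon>0$. The bound in [3] gives $T^{d+5}$, up to logarithms.

## V. Application: The American Put under Stochastic Volatility

In Model SV, take the discounted put payoff $e^{-rk\Delta}(K-e^{y})^+$, divided by $K$. The half-space condition holds for every strike with a suitable $c_1$. It holds with $c_1=0$ if the put starts in the money.

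**Corollary 2.** *For this put, the mesh error of NVI tends to zero in $L^1$ if $a>3/2$. If $1<a<3/2$, the computed price is $T^{3/2-a+o(1)}$ in probability, although the payoff never exceeds $K$. If the put starts in the money and $0<a\le1$, the computed price is $T^{a/2+o(1)}$ in probability.*

The experiments in [11] use $T\le15$ at fixed $\Delta$, so these asymptotics do not predict their values. The mesh bias can nevertheless be detected there. The discounted asset price is a martingale, so Jensen's inequality gives, in price units,
$$Qg_{k+1}\ge g_k-K(1-e^{-r\Delta}).$$
The exact QMDP value therefore exceeds the exact NVI value by at most $K(1-e^{-r\Delta})$, for any $T$. With $K=100$, $r=0.05$ and $\Delta=0.1$, this is less than $0.5$. The gaps reported in Table I of [11] for $T=15$ run from $2.55$ at $N=1000$ to $1.28$ at $N=5000$.

## VI. Conclusion

In the two models considered, $T^{(d+1)/2}$ paths separate convergence for all bounded rewards from divergence for rewards bounded away from zero on a suitable half-space. The excess factor $\sqrt T$ over $T^{d/2}$ is caused by the outermost paths, and screening removes it. We have not determined the subpolynomial factors, so convergence at $a=(d+1)/2$ remains open.

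## VII. Appendix

### VII-A Proof for Lemma 1

Part (a) follows from the definition. Given $\mathcal F_k$, the points $Z_{k+1}^j$ are independent with densities $p_j=p(Z_k^j,\cdot)$. Hence
$$E[(P_kf)^i\mid\mathcal F_k]=\sum_j\int\frac{p_i}{\sum_np_n}\,f\,p_j=\int p_if.$$
Conditioning on $\mathcal F_{l-1},\mathcal F_{l-2},\dots$ in turn gives (b).

Denote the right side of (c) by $w_k^*$. It satisfies $w_k^*\ge\widehat G_k$ and $w_k^*\ge P_kw_{k+1}^*$, so it dominates $v_k$ by backward induction.

Backward induction with (b) and Jensen's inequality gives $E[v_k^i\mid\mathcal F_k]\ge u_k(Z_k^i)$. The comparison in (d) also follows by induction, because $v_{k+1}\ge g_{k+1}$ for BG.

### VII-B Proof for Lemma 2

Fix $s\ge k$. Let $x_j=1+tP_{k,s}^{ij}$ and $x_j'=1+tP_{k,s+1}^{ij}$, and put $p_j=p(Z_s^j,\cdot)$. By Lemma 1(a),
$$x_j'=F(Z_{s+1}^j),\qquad F=\frac{\sum_nx_np_n}{\sum_np_n}.$$
Therefore
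$$\sum_jE[x_j/x_j'\mid\mathcal F_s]=\int\frac{\sum_jx_jp_j}{F}=\int\sum_np_n=N.$$
The $x_j'$ are conditionally independent, so the arithmetic–geometric mean inequality gives $E[\prod_jx_j/x_j'\mid\mathcal F_s]\le1$. Thus $\prod_j(1+tP_{k,s}^{ij})^{-1}$ is a supermartingale in $s$. It equals $1/(1+t)$ at $s=k$ and is at least $e^{-t\rho_{k,l}^i}$ at $s=l$. This proves the first claim.

Since $(1-x)^+\le e^{-x}$, the bound for $(1-M\rho_{k,l}^i)^+$ follows, and with it the bound for BG. For NVI, use
$$(\widehat G_k-M\rho_{k,l})^+\le P_k(1-M\rho_{k+1,l})^+$$
and condition first on $\mathcal F_{k+1}$.

Finally, apply Lemma 1(c) with $w_k=\sqrt T\rho_{k,T}$. The term $l=T$ vanishes, and each of the other terms, at most $T$ in number, has conditional mean at most $T^{-1/2}$.

### VII-C Proof for Lemma 3

Put $t=\delta/\eta\ge1$ and $\nu^j=\min\{P_k^{ij},\eta\}$. Define row vectors by $\mu_{k+1}=t\nu$ and $\mu_{s+1}=\mu_sP_s$. By Lemma 1(a), their entries stay in $[0,\delta]$. Set
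$$\psi(m,y)=m(y+4\delta y^2)-4m^2,\qquad \Psi_s=\sum_j\psi\big(\mu_s^j,f_s(Z_s^j)\big).$$

Fix $s>k$ and let $E_s$ denote expectation given $\mathcal F_s$. Write $(m_j,y_j)$ and $(m_j',y_j')$ for the arguments of $\psi$ at dates $s$ and $s+1$, and let $\Gamma_j=\psi(m_j',y_j')-\psi(m_j,y_j)$. On $[0,\delta]\times[0,1]$ we have $|\partial_m\psi|\le1.2$ and $|\partial_y\psi|\le1.4m$. Hence $|\Gamma_j|\le1$ and
$$\Gamma_j^2\le4(m_j'-m_j)^2+4\delta m_j(y_j'-y_j)^2.\tag{2}$$

By Lemma 1(b), for any bounded $F$,
$$\sum_jE_s[m_j'F(Z_{s+1}^j)]=\sum_jm_jE_sF(Z_{s+1}^j).$$
Choose $F$ so that $m_j'=F(Z_{s+1}^j)$ for all $j$. This gives
$$\sum_jE_s(m_j'-m_j)^2=\sum_jm_j^2-\sum_jE_s(m_j')^2.$$
Next choose $F=f_{s+1}+4\delta f_{s+1}^2$, and use $E_s(y_j'-y_j)=-A_s(Z_s^j)$. Together with (2), this yields
$$\sum_jE_s\Gamma_j\ge-(1+8\delta)\,\mu_sA_s+\sum_jE_s\Gamma_j^2.$$

The $\Gamma_j$ are conditionally independent, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. It follows that
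$$\exp\Big\{-\Psi_s-(1+8\delta)\sum_{k<l<s}\mu_lA_l\Big\}$$
is a supermartingale. Since $\Psi_T\le(1+8\delta)\mu_TA_T$, we obtain
$$E_{k+1}\,e^{-(1+8\delta)t\nu\widehat f_{k+1}}\le\prod_j\exp\big\{-t\nu^j\big(f_{k+1}(Z_{k+1}^j)-4\delta\big)\big\}.\tag{3}$$

Let $\omega_0=\mathbb P(P_k^{ii}>\eta\mid\mathcal F_k)$. Lemma 1(b) gives
$$\sum_jE_k(P_k^{ij}-\nu^j)\le\sum_jE_k\big[P_k^{ij}1\{P_k^{ij}>\eta\}\big]=\omega_0.\tag{4}$$
The factors in (3) are independent given $\mathcal F_k$, and the square of the $j$th exponent is at most $\delta t\nu^j$. So the conditional mean of (3) is at most
$$\exp\{-t(Qf_{k+1}(Z_k^i)-\omega_0-5\delta)\}.$$
By Markov's inequality, outside an event of conditional probability at most $e^{-t\delta}$,
$$(1+8\delta)\,\nu\widehat f_{k+1}\ge Qf_{k+1}(Z_k^i)-\omega_0-6\delta.$$
In that case $\widehat f_k^{\,i}\ge f_k(Z_k^i)-\omega_0-14\delta$. On the exceptional event the shortfall is at most one. This proves the first inequality.

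The second inequality is trivial for BG. For NVI, the same expansion gives
$$E_ke^{t\nu g_{k+1}}\le e^{t(G_k(Z_k^i)+\delta)}.$$
Since $x^+\le e^{tx}$, we get $E_k(\nu g_{k+1}-G_k(Z_k^i)-2\delta)^+\le e^{-t\delta}$. By (4), removing the truncation adds at most $\omega_0$.

### VII-D Proof for Lemma 4

In Model G, all claims except (P4) follow directly from Gaussian tails and the explicit densities. For (P4), $q_l(z')$ is negligible if $|z'|>h\sqrt k$. Otherwise $\log(q_l(z')/q_k(z))=O(h^2/H)$. The reverse inequality is proved in the same way.

Consider Model SV. Let $x$ and $x'$ be the log-volatilities corresponding to $z$ and $z'$. Then $p(z,z')$ is a product of two Gaussian densities, evaluated at the coordinates of $z'-z$. Their means are
$$(1-e^{-\lambda\Delta})(\theta-x)/\gamma_\Delta\quad\text{and}\quad(r-e^{2x'}/2)e^{-x_0}\sqrt\Delta,$$
and their standard deviations are $1$ and $e^{x'-x_0}$. In the region of (P3), both $x-x_0$ and $x'-x_0$ are $O(1/H)$. This proves (P3).

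W.o.p., all log-volatilities and all noises in the mesh are at most $h$ in absolute value. The means above are then $o(1)$, and the standard deviations lie in $[e^{-2h},e^{2h}]$. This gives the density bound in (P1). The increment bound follows from Gaussian tails for $X_l-X_k$, and for $Y_l-Y_k$ given $X$. On the same event,
$$p(Z_k^j,Z_{k+1}^j)\ge e^{-h^2-3h},$$
while $p(Z_k^i,Z_{k+1}^j)\le\exp(2h-H^2e^{-4h}/8)$ at distance $H$ or more. This proves (P2).

For (P4) and (P5), use the original coordinates, which changes densities by a constant factor of order $T$. Put $\tau=k\Delta$. The density $\pi_k$ of $X_k$ is Gaussian, with mean $x_0+O(\tau)$ and variance of order $\tau$. Given $X_k=x$, the path $(X_j)_{j\le k}$ has the law of $X_j+c_{jk}(x-X_k)$, where $c_{jk}=\sinh(\lambda j\Delta)/\sinh(\lambda k\Delta)$. The joint density is therefore
$$\pi_k(x)\,E\,\chi\big(y-y_0-r\tau,\Theta_k(x)\big),\qquad \Theta_k(x)=\Delta\sum_{j=1}^ke^{2X_j+2c_{jk}(x-X_k)},\tag{5}$$
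where $\chi(\cdot,\Theta)$ is the $N(-\Theta/2,\Theta)$ density. The variable $X^*=\max_j|X_j|$ has Gaussian tails uniformly in $T$, and
$$\chi(\cdot,\Theta_k(x))\le\tau^{-1/2}e^{2X^*+|x|}.\tag{6}$$
Continuity and decay in (P5) follow by dominated convergence. The lower bound follows by restricting (5) to $\{X^*\le C_0\}$, which has probability at least $1/2$ for a suitable constant $C_0$.

For (P4), we bound the density at $(l,x',y')$ by that at $(k,x,y)$. The other direction is identical. Here $|x'-x|+|y'-y|\le C\sqrt\tau/H$. If $|x'-x_0|>h\sqrt\tau$, the first density is negligible by (6). Otherwise $\pi_l(x')/\pi_k(x)\to1$.

By (6) and Cauchy–Schwarz, we may restrict the expectation to the overwhelming event $\{X^*\le h,\ |X_l-X_k|\le1/H\}$. On it, $\Theta=\Theta_k(x)$ and $\Theta'=\Theta_l(x')$ lie in $[\tau e^{-Ch},\tau e^{Ch}]$. Corresponding exponents in the two sums differ by $O(1/H)$, and at most $k/H^4$ terms are unmatched. Hence
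$$|\Theta'/\Theta-1|\le e^{Ch}/H.$$
The first arguments $b,b'$ of $\chi$ differ by $O(\sqrt\tau/H)$. If $|b'|>H^{1/4}\sqrt\tau$, then $\chi(b',\Theta')$ is negligible. Otherwise
$$|\log\chi(b',\Theta')-\log\chi(b,\Theta)|\le e^{Ch}H^{-1/2}\to0.$$
This proves (P4).

### VII-E Proof for Theorem 1(a)

**The range $a\le d/2$.** Let $M=N^{1/d}$. Define $w_T=M\mathbf 1$ and $w_k=\max\{1,P_kw_{k+1}\}$. Then $v\le w$ by Lemma 1(d). Since $w_{k+1}\ge1$ and $w_{k+1}\ge M\rho_{k+1,T}$, the injection of $w$ at node $(k,i)$ is at most
$$\min\{1-P_k^{ii},\ (1-M\rho_{k,T}^i)^+\}.$$

If no other node lies within $2H$ of $Z_k^i$, then w.o.p.
$$1-P_k^{ii}=\sum_{n\ne i}P_k^{ni}\le Ne^{-H},$$
by (P1) and (P2). Integrating (P4) over a ball gives $\sup q_k\le C(H/\sqrt k)^d$. So for $k\ge1$, another node lies that close with probability at most $\min\{1,CNH^{2d}k^{-d/2}\}$. As $d\ge2$, these probabilities sum to at most $T^{o(1)}N^{2/d}$. Lemma 2 and conservation of mass now give
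$$Ev_0\le M+T^{o(1)}N^{2/d}/M=T^{o(1)}N^{1/d}.\tag{7}$$
This proves (a) in this range.

**The range $a>d/2$.** We show that
$$E|v_0-u_0|\le T^{o(1)}\big(T^{(d+1)/2}N^{-1}+T^{d/4}N^{-1/2}+N^{-1/3}\big).\tag{8}$$
The first term dominates when $a\le d/2+1$. For larger $a$, all three terms are at most $T^{-1/2+o(1)}$. So (8) implies (a).

*Step 1: two estimates.* By (P1), for $l\ge1$ and $b\ge1$,
$$\mathbb P(\Lambda_l(Z_l)<b)\le C(H\sqrt l)^d\,b/N.\tag{9}$$
Also, if $\eta\le1/H$ is a function of $Z_k^i$, then
$$\mathbb P\big(P_k^{ii}>\eta,\ \Lambda_{k+1}(Z_{k+1}^i)\ge4H/\eta\big)\ \text{is negligible}.\tag{10}$$
To see this, condition on path $i$, and assume by (P1) that $\sup_zp(z,Z_{k+1}^i)\le H$. Then $\sum_{n\ne i}p(Z_k^n,Z_{k+1}^i)/H$ is a sum of independent $[0,1]$-valued variables, and its mean is at least $2/\eta$. By Chernoff's bound, it is at least $1/\eta$ except with probability $e^{-1/(4\eta)}$. In that case $P_k^{ii}\le\eta$.

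*Step 2: a comparison function.* Define dates by $l_0=\lceil H^4\rceil$ and $l_{m+1}=\min\{T,\ l_m+\lfloor l_m/H^4\rfloor\}$. They form a set $\mathcal L$ of size $O(H^4\log T)$. For $l_0\le k<T$, the first date $l(k)\in\mathcal L$ after $k$ satisfies $l(k)-k\le k/H^4$. By (P1), w.o.p. the hypotheses of (P4) hold between $(k,Z_k)$ and each of $(k+1,Z_{k+1})$ and $(l(k),Z_{l(k)})$.

Set
$$b_l=\sqrt T\,1\{\Lambda_l<3H^3\}+\min\{1,H^2\Lambda_l^{-1/2}\},$$
$$w_k'=\sum_{l\in\mathcal L,\ l\ge k}P_{k,l}b_l,\qquad w=\widehat u+w',$$
where $\widehat u$ is the construction of Section III applied to $f=u$. By (9), (P1) and Cauchy–Schwarz,
$$Ew_0'\le T^{o(1)}\big(T^{(d+1)/2}N^{-1}+T^{d/4}N^{-1/2}\big).\tag{11}$$
Lemma 1(a),(c) give
$$v_0\le\widehat u_0+w_0'+\frac1N\sum_{k<T}\sum_i(\widehat G_k^i-w_k^i)^+.\tag{12}$$
Since $u_k\ge G_k$, Lemma 3 gives
$$E[(\widehat G_k^i-\widehat u_k^{\,i}-16\delta)^+\mid\mathcal F_k]\le2\omega.\tag{13}$$
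We always take $\delta=\sqrt{H\eta}$, so that $e^{-\delta^2/\eta}=e^{-H}$ is negligible.

*Step 3: early dates.* For $k<l_0$, take $\eta=N^{-2/3}$. By (9) and (10), $E\omega\le T^{o(1)}N^{-1/3}$. By (13), these dates contribute at most $T^{o(1)}N^{-1/3}$ to the mean of (12). Since $E\widehat u_0=u_0$, Lemma 3 also gives
$$E(\widehat u_0-u_0)^+=E(u_0-\widehat u_0)^+\le T^{o(1)}N^{-1/3}.$$

*Step 4: later dates.* Let $l_0\le k<T$, and write $l=l(k)$ and $\Lambda=\Lambda_k(Z_k^i)$.

- Call the node *outer* if $\Lambda<H^3$, and put $M=\sqrt T$.
- Otherwise call it *inner*, and put $\eta=12H/\Lambda$ and $M=32\delta$.

In both cases (P4) shows that $b_l(Z_l^i)\ge M$ w.o.p. We have
$$(w_k')^i\ge M\rho_{k,l}^i-\big(P_{k,l}(M-b_l)^+\big)^i,$$
and the subtracted term has negligible mean by Lemma 1(b). It remains to bound $(\widehat G_k^i-\widehat u_k^{\,i}-M\rho_{k,l}^i)^+$.

At an outer node, its conditional mean is at most $T^{-1/2}$ by Lemma 2. By (9), outer nodes contribute at most $T^{(d+1)/2+o(1)}/N$ to the mean of (12).

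At an inner node, it is at most
$$(\widehat G_k^i-\widehat u_k^{\,i}-16\delta)^++32\delta\,(1/2-\rho_{k,l}^i)^+.$$
Apply (13) to the first term, and Lemma 3 with $f_s=1\{s\le l\}$ to the second. The conditional mean is at most $3\omega$. By (P4), w.o.p. an inner node satisfies $\Lambda_{k+1}(Z_{k+1}^i)\ge\Lambda/3=4H/\eta$. So (10) shows that inner nodes contribute a negligible amount.

Together with (11), these estimates bound $E(v_0-u_0)^+$ by the right side of (8). Since $Ev_0\ge u_0$, we have $E|v_0-u_0|\le2E(v_0-u_0)^+$, and (8) follows.

### VII-F Proof for Theorem 1(b)

By Lemma 1(d), it suffices to treat NVI. We may take $\varepsilon$ small. Put
$$m=\lfloor\min\{T,N^{2/d}\}\rfloor,\qquad M=T^\varepsilon\sqrt m.$$
Then $m^{(d+1)/2}/N=T^{\beta(a)+o(1)}$. We will find many nodes whose injection is at least $c_0/2$.

*Step 1: a sparse region.* Since $Nm^{-d/2}\ge1$, (P5) provides a point $z_*=-R\mathbf e$ with $\Lambda_m(z_*)=H^{-d}$ and $R/\sqrt m\to\infty$. For large $T$, all rewards are at least $c_0$ on the ball of radius $\sqrt m/H$ about $z_*$.

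Place in this ball $B=m^{d/2}T^{o(1)}$ disjoint cubes of side $12H$, called cells. Let $J$ be the set of even dates $s$ with $m-m/H^4+2\le s\le m$, so that $|J|=mT^{o(1)}$. For $s\in J$, (P4) shows that $\Lambda_s$ and $\Lambda_{s-2}$ are of order $H^{-d}$ on every cell.

*Step 2: many light pairs.* Say that a cell holds a *pair* at date $s$ if it contains exactly two nodes, both within $1/2$ of its center. A given node falls in the central ball with probability of order $H^{-d}/N$, and in the cell with probability of order $1/N$. So a cell holds a pair with probability of order $H^{-2d}$.

Resampling one node changes the number of pairs by at most two, and changes it with probability $O(B/N)$. By the Efron–Stein inequality [5], the number of pairs has variance $O(B)$. It is therefore at least $cBH^{-2d}$ with probability tending to one, uniformly in $s\in J$.

Call node $j$ *heavy* at date $s$ if $v_s^j>M$. The expected number of heavy nodes in the cells is at most $BT^{-\varepsilon+o(1)}$, for the following reasons.

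- If $a>d/2$, then $m=T$. Use $E[v_s^j\mid\mathcal F_s]\le2\sqrt T$ and the fact that the cells hold $O(B)$ nodes on average.
- If $a\le d/2$, then $N=BT^{o(1)}$. By (1) and (7), the whole mesh has on average at most $NEv_0/M=BT^{-\varepsilon+o(1)}$ heavy nodes at date $s$.

Let $I_s$ count the *light* pairs, those with no heavy node. Then $I_s\ge cBH^{-2d}/2$ with probability tending to one, uniformly in $s\in J$. By Markov's inequality, with probability tending to one this holds for at least half of $J$. In that case
$$\sum_{s\in J}I_s\ge m^{1+d/2}\,T^{-o(1)}.\tag{14}$$

*Step 3: a rare backward step.* Let $\mathcal G_s$ be generated by all paths from date $s$ onward. The vector $v_s$, and hence the set of light pairs, is $\mathcal G_s$-measurable. Given $\mathcal G_s$, the pasts of different paths are independent. For a path with $Z_s=z$, the conditional density of $(Z_{s-2},Z_{s-1})$ is
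$$q_{s-2}(z'')\,p(z'',z')\,p(z',z)/q_s(z).$$

Put $L=3+\sqrt{2\log(MH)}=O(\sqrt{\log T})$. Call a light pair $i<i'$ *successful* if
$$L\le|Z_s^i-Z_{s-1}^i|\le L+1$$
and the other three steps of these two paths between dates $s-2$ and $s$ have length at most one. All points involved then lie in the cell. By (P3) and Step 1, success has conditional probability at least
$$p_0=c\,e^{-(L+1)^2/2}=T^{-o(1)}/M.$$

Let $S_s$ be the number of successes at date $s$. It is $\mathcal G_{s-2}$-measurable, and $E[e^{-S_s}\mid\mathcal G_s]\le e^{-p_0I_s/2}$. Conditioning successively, starting from the smallest $s\in J$, gives
$$E\exp\Big\{-\sum_{s\in J}S_s+\frac{p_0}2\sum_{s\in J}I_s\Big\}\le1.$$
Markov's inequality and (14) show that, with probability tending to one,
$$\sum_{s\in J}S_s\ge\frac{p_0}2\sum_{s\in J}I_s-\log T\ge m^{(d+1)/2}\,T^{-\varepsilon-o(1)}.\tag{15}$$

*Step 4: each success forces an injection.* Work on the overwhelming event that (P1) holds for all paths and that (P2) holds. Fix a successful pair. At date $s$, every other node is at least $5H$ from both members. So at dates $s-2$, $s-1$ and $s$, the nodes of other paths are at least $H$ from those of the pair. All entries of $P_{s-2}$ and $P_{s-1}$ that link the pair to other paths are thus at most $e^{-H}$. By (1), their contributions below are negligible.

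Within the pair, for $j\in\{i,i'\}$,
$$|Z_{s-1}^i-Z_s^j|\ge L-1,\qquad |Z_{s-1}^{i'}-Z_s^j|\le2.$$
Also, both $|Z_{s-2}^i-Z_{s-1}^{i'}|$ and $|Z_{s-2}^{i'}-Z_{s-1}^i|$ are at least $L-3$. By (P3), the four weights
$$P_{s-1}^{ii},\quad P_{s-1}^{ii'},\quad P_{s-2}^{ii'},\quad P_{s-2}^{i'i}$$
are all $O(e^{-(L-3)^2/2})=O(1/(MH))$.

Since the pair is light,
$$v_{s-1}^i\le\sum_jP_{s-1}^{ij}\max\{1,v_s^j\}=o(1),\qquad v_{s-1}^{i'}\le2M+o(1).$$
Hence $(P_{s-2}v_{s-1})^i=o(1)$. On the other hand, $P_{s-2}^{ii}=1-o(1)$ by Lemma 1(a), so $\widehat G_{s-2}^i\ge c_0-o(1)$. Thus $D_{s-2}^i\ge c_0/2$ for large $T$.

Different successes give different nodes. By (1) and (15), with probability tending to one,
$$v_0-\bar g_T\ge\frac{c_0}{2N}\sum_{s\in J}S_s\ge T^{\beta(a)-2\varepsilon}.$$
Since $\varepsilon$ was arbitrary, (b) follows.

### VII-G Proof for Theorem 2

Repeat the proof of (8) for the screened rewards, omitting the first term of $b_l$. At an outer node, the BG obstacle $\widehat G_k^i$ is zero. For NVI, Lemma 1(b) bounds the mean contribution of the obstacle at outer nodes by
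$$\mathbb P\big(\Lambda_k(Z_k)<H^3,\ \Lambda_{k+1}(Z_{k+1})\ge3H^3\big),$$
which is negligible by (P1) and (P4). The term $T^{(d+1)/2}/N$ therefore disappears from (8).

It remains to compare the exact values before and after screening. Each is a supremum of expected rewards over the same class of stopping times. For NVI, this follows from $EG_\tau(Z_\tau)=Eg_{(\tau+1)\wedge T}(Z_{(\tau+1)\wedge T})$. So the two values differ by at most
$$\mathbb P\big(\Lambda_k(Z_k)<3H^3\text{ for some }k\ge1\big).$$
For $l_0\le k<T$, (P1) and (P4) show that, outside a negligible event, $\Lambda_k(Z_k)<3H^3$ implies $\Lambda_{l(k)}(Z_{l(k)})<7H^3$. Applying (9) to the $T^{o(1)}$ dates in $\{1,\dots,l_0\}\cup\mathcal L$ bounds the probability by $T^{d/2+o(1)}/N$. Since $a>d/2$, this is at most $T^{d/4+o(1)}N^{-1/2}$.
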